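# A Cube-Root Law and Asymptotically Optimal Policies for Lost Sales Inventory Systems with Unrecorded Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a periodic review lost sales system in which some or all demand leaves no record, so that the inventory level is known only when the shelf is empty. Recorded and unrecorded demand are independent i.i.d. sequences with finite fourth moments, and unrecorded demand has a density. With unit holding cost, we show that the optimal average cost is of order $p^{1/3}\min\{L+1,p\}^{1/6}$, uniformly over penalty costs $p\ge1$ and leadtimes $L\ge0$. A constant order with a top-up after stockouts attains this order. For each fixed leadtime we determine the exact asymptotics as $p\to\infty$ and construct asymptotically optimal policies. The leading constant separates into the values of two variational problems that contain no cost parameters. One is a Brownian boundary problem, and the other minimizes the sales lost in finding the empty shelf. We also show that the best projected inventory level policy has the optimal order when $L$ is bounded and when $L\ge p$.

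**Keywords:** Lost Sales, Inventory Record Inaccuracy, Partial Observation, Asymptotic Optimality

## 1. Introduction

The classical performance guarantees for lost sales systems assume that the manager knows how much stock is on hand. Base-stock policies are then asymptotically optimal for large penalty costs under a tail condition (Huh et al. 2009). Constant orders are asymptotically optimal for long leadtimes (Goldberg et al. 2016, Xin and Goldberg 2016). Constant-factor guarantees are also available (Levi et al. 2008; see Hu 2026 and Tong and Xu 2026 for continuous review).

The projected inventory level (PIL) policy of van Jaarsveld and Arts (2024) keeps the expected inventory at the arrival of each order on a target. Moradi et al. (2025) express the relative value function of a constant order through ladder heights. They use it to bound the excess cost of PIL over constant orders, uniformly in the penalty cost and the leadtime. PIL needs only a conditional mean, and a constant order needs no information at all. Both therefore remain meaningful when inventory is not observed, and this raises the question of what can be achieved in that case.

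Unobserved inventory is common, because items are taken or used without being scanned. Iglehart and Morey (1972) balance safety stock against the cost of counting. Kök and Shang (2007), DeHoratius et al. (2008) and Chehrazi (2025) study replenishment and audits with inaccurate records. Mersereau (2013) examines how replenishment affects what the manager learns.

The work closest to ours concerns the *zero-balance walk*, in which inventory is observed only when it reaches zero. Its state is a probability distribution. Bensoussan et al. (2007) give existence results and a finite-state approximation for discounted cost. Bai et al. (2023) prove that an average-cost optimal policy exists. To our knowledge, neither the growth rate of the optimal cost nor an asymptotically optimal policy for large penalty costs was known.

We treat the zero-balance walk with a leadtime and an optional stream of recorded demand. Under Assumption 1 below, and with unit holding cost, we show that:

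1. The optimal cost-rate is of order $p^{1/3}\min\{L+1,p\}^{1/6}$ for all $p\ge1$ and $L\ge0$. An explicit two-parameter policy attains this order, whatever the relative sizes of $p$ and $L$.
2. For fixed $L$, the optimal cost-rate divided by $p^{1/3}$ converges. We identify the limit and give a class of policies that attains it.
3. The best PIL policy has the optimal order for bounded $L$ and for $L\ge p$.

The exponents have a simple explanation. A stockout is a stock count paid for with lost sales, and it costs about $p\sqrt{L+1}$. A safety stock $\xi$ absorbs the record error for about $\xi^2$ periods. The cost-rate is thus about $\xi+p\sqrt{L+1}/\xi^2$.

The difficulty is to prove that no ordering pattern buys information more cheaply. Our main tool bounds the time that a random walk spends near an *arbitrary* boundary before crossing it. Keener (2013, Lemma 2.2) has a bound of this form for smooth boundaries, but smoothness cannot be assumed when the manager chooses the boundary. A second argument separates the slow choice of safety stock from the fast pattern of orders around a stockout.

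Section 2 states the model and the results, Section 3 proves the main theorem, and Section 4 concludes. Lemmas and propositions are proved in the Appendix.

## 2. Model and main result

### 2.1. Model

Demand in period $t\ge1$ is $D_t=R_t+V_t$, where $R_t$ is recorded and $V_t$ is not.

**Assumption 1.** $\{R_t\}$ and $\{V_t\}$ are independent sequences of non-negative i.i.d. random variables, $V$ has a density, and $\mathbb E[D^4]<\infty$.

The case $R=0$ is the zero-balance walk. Let $\mu=\mathbb E[D]$, $\sigma_D^2=\operatorname{Var}[D]$, $\mu_V=\mathbb E[V]$ and $\sigma^2=\operatorname{Var}[V]$. We write $D_{[a,b]}=\sum_{t=a}^bD_t$, and similarly for other sequences. Terms with $t<1$ are omitted.

The order $q_t\ge0$ is placed at the start of period $t-L$ and arrives at the start of period $t$. With $J_0=0$, the inventory at the end of period $t$ and the lost sales are
$$J_t=(J_{t-1}+q_t-D_t)^+,\qquad \ell_t=(D_t-J_{t-1}-q_t)^+ .$$
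Period $t$ is a *stockout* if $J_t=0$. The manager's information is $\mathcal G_t=\sigma(R_s,\mathbf 1\{J_s=0\}:1\le s\le t)$. A policy $\pi$ makes $q_t$ measurable with respect to $\mathcal G_{t-L-1}$, so its first $L+1$ deliveries are constants. For $h,p>0$ its cost-rate is
$$\mathcal C(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\big[hJ_{[1,T]}+p\,\ell_{[1,T]}\big],$$
and $\mathcal C^*(p,L)=\inf_\pi\mathcal C(\pi)$. All unmet demand is penalized, whether recorded or not.

The *top-up policy* $(r,a)$ orders $r\in[0,\mu)$ every period. It adds $a\ge0$ to the first order placed after a stockout, unless an earlier top-up is still in transit. Time 0 counts as a stockout. The *PIL policy* $P_\xi$ starts with an empty pipeline and orders $q_{t+L+1}=(\xi-\mathbb E[J_{t+L}\mid\mathcal G_t])^+$.

### 2.2. Main result

The result involves two constants. For the first, let $B$ be a standard Brownian motion. For a continuous function $b$, let $\theta_b=\inf\{v\ge0:B_v\ge b(v)\}$, and define
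$$\Gamma=\sup_{b,\;H<\infty}\ \mathbb E\int_0^{\theta_b\wedge H}\big(1-b(v)+B_v\big)\,dv. \tag{1}$$

The second constant is the price of a stockout. A *plan* is a sequence of deliveries in which $q_t\ge0$ is a function of $R_1,\dots,R_{t-L-1}$ only. For a plan and an initial stock $x\ge0$, put
$$W_t=D_{[1,t]}-q_{[1,t]},\qquad M_t=\max_{0\le s\le t}W_s,\qquad \tau_x=\inf\{t\ge1:W_t\ge x\}.$$
Let $\lambda(x)=M_{\tau_x+L}-x$, with $\lambda(x)=0$ if $\tau_x=\infty$. Thus $\tau_x$ is the first stockout, and $\lambda(x)$ is the demand lost before a reaction to it can arrive.

A *round* is a plan with a bounded random length $\nu\ge1$, such that $\{\nu\ge t\}$ is determined by $R_1,\dots,R_{t-L-1}$ and $\mathbb E[q_{[1,\nu]}^2]<\infty$. A *sweep* is the plan obtained by repeating a round with $\mathbb E[W_\nu]>0$ forever, each repetition using its own recorded demands. A constant order $r<\mu$ is an example. Define
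$$\kappa(q)=\lim_{a\to\infty}\frac1a\int_0^a\mathbb E[\lambda(x)]\,dx,\qquad \kappa_L=\inf_{\text{sweeps }q}\kappa(q). \tag{2}$$
The limit exists by Lemma 4. It is the mean loss incurred in running down a large stock of unknown size.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) There are constants $0<c<C<\infty$, depending only on the laws of $R$ and $V$, such that for all $p\ge h$ and $L\ge0$,*
$$c\le\frac{\mathcal C^*(p,L)}{h\,(p/h)^{1/3}\min\{L+1,\,p/h\}^{1/6}}\le C .$$
*A top-up policy satisfies the upper bound.*

*(b) For every fixed $L$ we have $0<\kappa_L<\infty$ and*
$$\lim_{p\to\infty}\frac{\mathcal C^*(p,L)}{p^{1/3}}=\Big(\frac{h^2\sigma^2\kappa_L}{\Gamma}\Big)^{1/3}.$$
*There are hold-and-sweep policies $\pi_p$, defined in Section 3.5, with $\mathcal C(\pi_p)/\mathcal C^*(p,L)\to1$.*

A hold-and-sweep policy lets the safety stock follow a curve that nearly attains (1). It probes for the empty shelf with a sweep that nearly attains (2). Up to scaling, the same curves serve for all demand laws and leadtimes.

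The policies in Theorem 1 use $R_t$ only from periods without a stockout. The theorem therefore also holds when recorded demand is censored by stockouts.

For comparison, a fully observed system with fixed $L$ and exponential demand tails costs $O(\log p)$. The best constant order costs about $\sigma_D\sqrt{2hp}$ (see Moradi et al. 2025). An unrecorded component, however small, thus raises logarithmic growth to $p^{1/3}$. The empty-shelf signal alone lowers $p^{1/2}$ to $p^{1/3}$.

The next result bounds the two constants. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) $\frac4{27}\le\Gamma\le\frac13\int_{\mathbb R}\varphi^3/\Phi^2$. Numerically the upper bound is about $0.397$, so $1.36\le\Gamma^{-1/3}\le1.89$.*

*(b) A constant order $r<\mu$ has $\kappa(q)=(\sigma_+^2+\mu_+^2)/(2\mu_+)+\mathbb E[M_L]$. Here $\mu_+$ and $\sigma_+^2$ are the mean and variance of the ascending ladder height of the walk with increments $D_t-r$.*

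*(c) If $D$ has non-decreasing mean residual life, then $\kappa_0=\mathbb E[D^2]/(2\mu)$. The sweep that orders nothing attains it.*

Finally, we place the PIL policy on this scale.

**Proposition 2.** *Under Assumption 1, for all $p\ge h$ and $L\ge0$,*
$$\inf_\xi\mathcal C(P_\xi)\le Ch\min\big\{(p(L+1)/h)^{1/3},\,(p/h)^{1/2}\big\},$$
*where $C$ depends only on the laws of $R$ and $V$. If $L=0$, $R=0$ and $V$ is exponential, then*
$$\limsup_{p\to\infty}\ \inf_\xi\mathcal C(P_\xi)/\mathcal C^*(p,0)\le(27\Gamma/4)^{1/3}<1.4 .$$

## 3. Proof of Theorem 1

We choose units so that $h=\sigma=1$. The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections 3.1 and 3.2 they depend only on the demand laws. Afterwards they may also depend on $L$.

Let $\mathcal F_t=\sigma(R_s,V_s:s\le t)$. We repeatedly use the following *restart property*. Given $\mathcal F_s$ at a stopping time $s$, the later deliveries of any policy agree with those of a plan until $L$ periods after the next stockout. Indeed, these deliveries are ordered before that stockout is observed.

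### 3.1. Time spent near an empty shelf

**Lemma 1.** *Let $S_n=V_{[1,n]}$, let $(b_n)$ be any real sequence, and let $\tau=\inf\{n\ge1:S_n\ge b_n\}$. Suppose $\mathcal T\subset\mathbb N$ has at most two elements among any $m$ consecutive integers. Then for all $y\ge0$,*
$$\sum_{n\in\mathcal T}\mathbb P\{\tau>n,\ b_n-S_n\le y\}\le C(1+y^2/m).$$

We apply this to a plan by conditioning on all recorded demands and taking $b_n=x+q_{[1,n]}-R_{[1,n]}$. Then $b_n-S_n$ is the inventory before the first stockout. The next two lemmas use this to bound the cost of a stockout from both sides.

**Lemma 2.** *For every plan and $x\ge0$, $\mathbb E[(W_{\tau_x}-x)^2;\tau_x<\infty]\le C$ and $\mathbb E[\lambda(x)^2]\le C(L+1)^2$.*

**Lemma 3.** *Let $m$ be an integer with $1\le m\le L/2+1$, and let $T$ be a multiple of $m$. Split $\{1,\dots,T\}$ into blocks of length $m$, and let $N$ count the blocks that contain a stockout. For every policy and $y\ge0$:*

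*(a) $\mathbb E[\ell_{[1,T]}]\ge c\sqrt m\,(\mathbb E[N]-2)$;*

*(b) $\mathbb E\,\#\{1\le t\le T:J_t\le y\}\le C(m+y^2)(\mathbb E[N]+1)$.*

### 3.2. The order of the optimal cost-rate

*Proof of Theorem 1(a).* For the lower bound, take $m=\lceil\min\{L+1,p\}/2\rceil$ and $f=(\mathbb E[N]+1)/T$. Let $C_1$ be the constant of Lemma 3(b). We omit terms that vanish as $T\to\infty$.

If $C_1mf\ge1/4$, Lemma 3(a) gives an average cost of at least $cp/\sqrt m\ge cp^{1/3}m^{1/6}$. Otherwise take $y^2=1/(4C_1f)$. By Lemma 3(b), the expected fraction of periods with $J_t>y$ is at least one half. The average cost is then at least
$$c\big(f^{-1/2}+p\sqrt m\,f\big)\ge c\,p^{1/3}m^{1/6}.$$

For the upper bound, write $\epsilon=\mu-r$. We use the inequality of Kingman (1962): a random walk whose increments have mean $-\epsilon<0$ and variance $s^2$ has expected supremum at most $s^2/(2\epsilon)$. If $L+1>p$, take $a=0$ and $\epsilon=\mu/\sqrt p$. The cost-rate is at most $\sigma_D^2/(2\epsilon)+p\epsilon\le C\sqrt p$.

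If $L+1\le p$, take $a=p^{1/3}(L+1)^{1/6}\ge\sqrt{L+1}$ and $\epsilon=\mu/a$. The system regenerates at each stockout that triggers a top-up. Let $Z=\max_{t\le L}|D_{[1,t]}-\mu t|$, so that $\mathbb E[Z^2]\le CL$. In the first $L$ periods of a cycle, inventory is at most $2Z$ and total lost sales are at most $Z+\epsilon L$.

The rest of the cycle is a constant order system started from some $x\in[a,a+2Z]$ and stopped at $\tau_x$. Wald's identity and Lemma 2 give $a\le\epsilon\,\mathbb E[\tau_x]\le Ca$. The process $(x-W_t)^2$ has drift $-2\epsilon(x-W_t)+\sigma_D^2+\epsilon^2$, so
$$\mathbb E\sum_{t<\tau_x}(x-W_t)\le\frac{\mathbb E[x^2]+(\sigma_D^2+\epsilon^2)\mathbb E[\tau_x]}{2\epsilon}\le Ca^3. \tag{3}$$
The term $x^2/(2\epsilon)$ is the quadratic part of the relative value function in Moradi et al. (2025). A cycle therefore has mean cost at most $C(a^3+p\sqrt{L+1})=2Ca^3$ and mean length at least $a^2/\mu$. The cost-rate is at most $Ca$. ∎

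### 3.3. The price of a stockout

From now on $L$ is fixed and $\kappa=\kappa_L$. Put $g_t=\ell_t(\ell_t/2+\ell_{[t+1,t+L]})$. Under a plan with initial stock $y$, the cumulative loss by time $t$ is $(M_t-y)^+$. For $M_{t-1}\vee y<x\le M_t$ we have $\lambda(x)=M_t-x+\ell_{[t+1,t+L]}$. Hence, for every real $k$,
$$\sum_{t\le n}(g_t-k\ell_t)=\int_y^\infty(\lambda(x)-k)\mathbf 1\{x\le M_n\}\,dx. \tag{4}$$

**Lemma 4.** *Let $q$ be a sweep and let $\rho=\mathbb E[W_\nu]/\mathbb E[\nu]$.*

*(a) $n^{-1}\max_{t\le n}|W_t-\rho t|\to0$ in $L^2$.*

*(b) The limit $\kappa(q)\in(0,\infty)$ exists, and $n^{-1}\sup_{0\le z\le M_n}\big|\int_0^z(\lambda(x)-\kappa(q))\,dx\big|\to0$ in $L^1$.*

*(c) In the stationary system driven by $q$, the sum of $g_t-\kappa\ell_t$ over one round has non-negative mean.*

Sweeps lower inventory at a linear rate, whereas a general policy may approach the empty shelf slowly and irregularly. The next lemma shows that this gains nothing to first order. A better pattern could be inserted into a nearly optimal sweep, and would then improve on $\kappa$.

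**Lemma 5.** *For each $\eta>0$ there is $C_\eta<\infty$ such that, for every round and every $y\ge0$,*
$$\mathbb E\int_y^\infty(\lambda(x)-\kappa)\mathbf 1\{x\le M_\nu\}\,dx\ \ge\ -\eta\,\Big\|\max_{t\le\nu}|W_t|\Big\|_2-C_\eta .$$

### 3.4. Asymptotic lower bound

The following lemma describes one cycle between stockouts, on the space scale $\xi$ and the time scale $\xi^2$.

**Lemma 6.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $\xi$ the following holds. For every plan started empty, with $\tau=\tau_0$ and $\lambda=\lambda(0)$, there is an integer $s\in(L,\varepsilon\xi^2]$ such that for all integers $n\in[s,\xi^2/\varepsilon]$,*
$$\mathbb E\sum_{t=s+1}^n(\xi-J_t)\mathbf 1\{\tau>t\}\le\xi^3\big(\Gamma\,\mathbb P\{\tau>s\}+\varepsilon\big), \tag{5}$$
$$\mathbb E[\lambda-\kappa;\ s<\tau\le n]\ge-\varepsilon. \tag{6}$$

*Proof of the lower bound in Theorem 1(b).* We may assume $\kappa>0$. Define $\xi$ by $\Gamma\xi^3=\kappa p$. Fix a policy and a horizon $T$, and let $N$ be the number of stockouts by time $T$. We may assume that the expected cost by $T$ is at most $\xi T$. Lemma 3(a) with $m=1$ then gives $\mathbb E[N]\le2+CT/\xi^2$.

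A cycle starts at time 0 and at each stockout. For a cycle starting at $t_0<T$, apply Lemma 6 conditionally on $\mathcal F_{t_0}$, with
$$n=s\vee\min\{T-t_0,\lfloor\xi^2/\varepsilon\rfloor\}.$$
Let $N_1$ count these cycles with $\tau>s$, and let $N_2$ count those with $\tau>n$. A cycle with $\tau>n$ either extends beyond $T$ or is longer than $\xi^2/\varepsilon$. So $N_2\le1+\varepsilon T/\xi^2$.

Now sum $\xi-J_t$ over a cycle. The first $s$ periods and the stockout period contribute at most $2\varepsilon\xi^3$. Periods $s+1,\dots,n$ are covered by (5). Given $\tau>n$, the later periods contribute at most $C\xi^3$ in mean, by Lemma 1. Therefore
$$\xi T-\mathbb E[J_{[1,T]}]\le\xi^3\big(\Gamma\,\mathbb E[N_1]+3\varepsilon(\mathbb E[N]+1)+C\,\mathbb E[N_2]\big).$$

The windows $[\tau,\tau+L]$ of cycles with $\tau>s>L$ are disjoint. So (6) gives
$$\mathbb E[\ell_{[1,T]}]+L\mu\ge\kappa\,\mathbb E[N_1-N_2]-\varepsilon(\mathbb E[N]+1).$$
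The terms in $N_1$ cancel from the total cost, because $\Gamma\xi^3=\kappa p$. The expected cost is thus at least $(1-C\varepsilon)\xi T-O(1)$ as $T\to\infty$, where $C$ does not depend on $\varepsilon$. Since $\varepsilon$ is arbitrary, $\liminf_p\mathcal C^*/p^{1/3}\ge(\kappa/\Gamma)^{1/3}$. ∎

### 3.5. Hold-and-sweep policies

For a plan, define
$$\hat D_t=R_{[1,t-L-1]}+\mu_Vt,\qquad \beta_t=q_{[1,t]}-\hat D_t,\qquad e_t=D_{[1,t]}-\hat D_t .$$
Then $W_t=e_t-\beta_t$. The *book stock* $\beta_t$ is known when $q_t$ is ordered. The error $e_t=V_{[1,t]}-\mu_Vt+R_{[t-L,t]}$ does not depend on the plan. For each fixed $H$, Donsker's theorem and Doob's inequality give
$$e_{\lfloor\xi^2\cdot\rfloor}/\xi\Rightarrow B,\qquad \Big\|\max_{t\le H\xi^2}|e_t|\Big\|_4=O(\xi),\qquad \Big\|\max_{t\le H\xi^2}D_t\Big\|_4=o(\xi). \tag{7}$$

Choose a sweep $q$ with drift $\rho$, a continuous curve $b$ on $[0,H]$ with $b(0)>0$, a margin $\eta>0$, an integer $k$ and a large scale $\xi$. Put $v_i=iH/k$, $b_i=b(v_i)$ and $t_i=\lfloor v_i\xi^2\rfloor$. We take $k$ so large that $|b_i-b_{i-1}|<\eta$ for all $i$. Stage $i=1,\dots,k$ of our plan has two parts.

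- **Hold.** Through period $t_i$, deliver the smallest amounts that make $\beta_t\ge(b_i+\eta)\xi$.
- **Sweep.** Then follow $q$ for $\lfloor\eta\xi/\rho\rfloor$ periods if $i<k$, and forever if $i=k$.

The *hold-and-sweep policy* orders according to this plan until the first stockout $\tau$. If $q_{[\tau+1,\tau+L]}\le\xi^{3/4}$, it restarts the plan, whose first period is then $\tau+L+1$. Otherwise it orders nothing until a stockout occurs after period $\tau+L$, and restarts in the same way from that stockout.

A cycle now runs from one start of the plan to the next. Every cycle begins with some stock $y\in[0,\xi^{3/4}]$.

Let $\bar b=b_i+\eta$ on $(v_{i-1},v_i]$. Let $\theta$ be the earliest of $H$, the first $v>0$ with $B_v\ge\bar b(v)$, and the first $v_i$ with $B_{v_i}\ge b_i$. Put
$$A=\mathbb E\int_0^\theta(\bar b(v)-B_v)\,dv,\qquad \alpha=\mathbb P\{\theta\notin\{v_1,\dots,v_k\}\}.$$

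**Lemma 7.** *As $\xi\to\infty$, uniformly in $y\in[0,\xi^{3/4}]$:*

*(a) $\mathbb E[\tau\wedge t_k]/\xi^2\to\mathbb E[\theta]$, and the mean holding cost of a cycle is $(A+o(1))\xi^3$;*

*(b) the mean lost sales of a cycle are at most $\kappa(q)+C\sqrt\alpha+o(1)$, where $C$ depends only on $L$ and the demand laws.*

*Completion of the proof of Theorem 1(b).* Define $\xi$ by $\Gamma\xi^3=\kappa(q)p$. The truncated lengths $\tau\wedge t_k$ of the cycles begun by time $T$ sum to at most $T+t_k$. By Lemma 7(a), the expected number of these cycles is at most $(T+t_k)/((\mathbb E[\theta]-o(1))\xi^2)$. So the policy satisfies
$$\limsup_{p\to\infty}\frac{\mathcal C(\pi)}\xi\le\frac{A+\Gamma+C\Gamma\sqrt\alpha/\kappa(q)}{\mathbb E[\theta]}. \tag{8}$$

Let $k\to\infty$. A stop between grid points requires $B$ to move from below $b_{i-1}$ to $b_i+\eta$ within time $H/k$. Hence $\alpha\to0$.

For $0<u<v$, the variable $\max_{[u,v]}(B-b)$ has a density, being $B_u$ plus an independent term. Since $b(0)>0$, it follows that $\mathbb P\{\max_{[0,v]}(B-b)=0\}=0$. Hence $\mathbf 1\{\theta>v\}\to\mathbf 1\{\theta_b>v\}$ almost surely for each $v<H$.

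Let $\Gamma_b$ be the expectation in (1) for $(b,H)$. By dominated convergence, the right side of (8) tends to
$$1+\eta+\frac{\Gamma-\Gamma_b}{\mathbb E[\theta_b\wedge H]}.$$
As $\mathbb E[\theta_b\wedge H]\ge\Gamma_b$ and $0<\Gamma<\infty$, this can be made arbitrarily close to 1.

Finally let $\kappa(q)\downarrow\kappa_L$ and choose the parameters along a diagonal sequence. This gives policies with $\limsup_p\mathcal C(\pi_p)/p^{1/3}\le(\kappa_L/\Gamma)^{1/3}$, which matches the lower bound. Part (a) then forces $\kappa_L>0$. ∎

## 4. Concluding remarks

When inventory is seen only at stockouts, lost sales are also the price of information. Under Assumption 1, this trade-off determines the order of the optimal cost for all leadtimes and all $p\ge h$. For a fixed leadtime and large $p$, the control problem separates into the choice of a safety stock curve and the choice of a sweep.

We have no closed form for $\Gamma$, and we have one for $\kappa_L$ only in the case of Proposition 1(c). We also do not know whether PIL has the optimal order when $1\ll L\ll p/h$. Our lower bounds remain valid when an empty shelf must be inferred from recorded sales, provided these are a function of $R_t$ and the stockout indicator. Matching policies for that case remain to be found.

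## Appendix

### A. Proof of Lemma 1

By the central limit theorem there is $C_0$ such that, for $k\ge C_0(1+y^2)$, the law of $S_k$ gives mass at most $1/4$ to every interval of length $y$. Take $k=m\vee\lceil C_0(1+y^2)\rceil$ and let $a$ be a median of $S_k$. Then $\mathbb P\{S_k>a\}=1/2$ and $\mathbb P\{S_k\ge a+y\}\ge1/4$.

Fix $n$ and put
$$A_n=\{\tau>n,\ S_n\ge b_n-y\},\qquad u_n(i)=\mathbf 1\{n<ik\}+\mathbb P\{n-ik<\tau\le n\}.$$
For $ik\le n$, let $Z_i=S_{n-(i-1)k}-S_{n-ik}$. Call $Z_i$ *high* if $Z_i>a$.

*Case 1: some recent $Z_i$ is not high.* The event $E=\{\tau>n-ik,\ S_n-Z_i+a+y\ge b_n\}$ contains $A_n\cap\{Z_i\le a\}$ and is independent of $Z_i$. On $E\cap\{Z_i\ge a+y\}$ we have $n-ik<\tau\le n$. Hence
$$\mathbb P(A_n\cap\{Z_i\le a\})\le4u_n(i).$$

*Case 2: $Z_1,\dots,Z_{16}$ are all high.* For $j\ge0$ put $n_j=16\cdot8^j$, $\vartheta_j=\frac12+2^{-j-1}$ and $\epsilon_j=\exp(-2^{j+1})$. If $n_jk\le n$, let $G_j$ be the event that at least $\vartheta_jn_j$ of $Z_1,\dots,Z_{n_j}$ are high. In the present case $G_0$ holds. So there is $j$ such that $G_j$ holds and either $n<n_{j+1}k$ or $G_{j+1}$ fails.

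We use the inequality of Hoeffding (1963). The mean of $i$ draws from a $\{0,1\}$-valued population, with or without replacement, exceeds the population mean by $d$ or more with probability at most $e^{-2id^2}$.

If $n<n_{j+1}k$, this gives $\mathbb P(G_j)\le\epsilon_j\le\epsilon_ju_n(n_{j+1})$. Otherwise let $E'=\{\tau>n-n_{j+1}k,\ S_n\ge b_n-y\}\supset A_n$. Both $E'$ and $G_{j+1}$ are invariant under permutations of $Z_1,\dots,Z_{n_{j+1}}$. Condition on the unordered values of these variables and on the earlier increments. Since $2n_j(\vartheta_j-\vartheta_{j+1})^2=2^{j+1}$,
$$\mathbb P(A_n\cap G_j\setminus G_{j+1})\le\epsilon_j\mathbb P(E')\le\epsilon_j\big(\mathbb P(A_n)+u_n(n_{j+1})\big).$$

As $\sum_j\epsilon_j<1/2$, the two cases give
$$\tfrac12\mathbb P(A_n)\le64\,u_n(16)+\sum_j\epsilon_ju_n(n_{j+1}).$$
This is trivially true for $n<16k$ as well. Any $ik$ consecutive integers contain at most $4ik/m$ points of $\mathcal T$, so $\sum_{n\in\mathcal T}u_n(i)\le8ik/m$. The lemma follows because $\sum_j\epsilon_jn_{j+1}<\infty$ and $k/m\le C(1+y^2/m)$. ∎

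### B. Proof of Lemma 2

The overshoot is at most $(D_{\tau_x}-J_{\tau_x-1})^+$. Also $\mathbb E[((D-z)^+)^2]=2\int_z^\infty\mathbb E[(D-y)^+]\,dy$. By Lemma 1, the second moment of the overshoot is at most
$$2\int_0^\infty\mathbb E[(D-y)^+]\sum_{t\ge0}\mathbb P\{\tau_x>t,\ J_t\le y\}\,dy\le C\int_0^\infty(1+y^2)\,\mathbb E[(D-y)^+]\,dy .$$
This is finite because $\mathbb E[D^4]<\infty$. Finally, $\lambda(x)$ exceeds the overshoot by at most $D_{[\tau_x+1,\tau_x+L]}$. ∎

### C. Proof of Lemma 3

Let $I_i=\{(i-1)m+1,\dots,im\}$. Call time 0, and the last period of each block with a stockout, a *restart*. There are $N+1$ restarts. Every block without a stockout lies between a restart and the next stockout. Applying Lemma 1 with $\mathcal T=\mathbb N$ at each restart proves (b).

For (a), let $i\ge2$ and $u=(i-2)m+1$. Since $2m\le L+2$, all deliveries through period $im$ are $\mathcal F_u$-measurable. Put
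$$Y_i=\max_{t\in I_i}\big(D_{[u+1,t]}-q_{[u+1,t]}\big)-J_u,\qquad d_i=J_u+\min_{t\in I_i}\big(q_{[u+1,t]}-\mu(t-u)\big).$$
Let $t_i$ be the first minimizer. A stockout in $I_i$ implies $Y_i\ge0$, and $\ell_{[u+1,im]}\ge Y_i$ always holds.

We first show that, for $y\ge1$,
$$\sum_i\mathbb P\{d_i\le y\sqrt m\}\le Cy^2(\mathbb E[N]+1). \tag{9}$$
Given $\mathcal F_u$, Chebyshev's inequality shows that $D_{[u+1,t_i]}\ge\mu(t_i-u)-2\sigma_D\sqrt m$ with probability at least $1/2$. Suppose this happens and $d_i\le y\sqrt m$. Then either $I_{i-1}\cup I_i$ contains a stockout, or it does not and $J_{t_i}\le(y+2\sigma_D)\sqrt m$.

The first alternative occurs for at most $2N$ indices. In the second, $t_i$ is determined by the plan in force since the last restart. Given the history at that restart and all recorded demands, the planned times $t_i$ form a deterministic set with one point per block. Lemma 1 bounds the mean number of such indices by $Cy^2$ per restart. This proves (9).

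Next, let $\omega(\delta)=\sup_{m,z}\mathbb P\{z\le S_m\le z+\delta\sqrt m\}$. The central limit theorem and the continuity of each $S_m$ give $\omega(\delta)\to0$ as $\delta\to0$. Given $\mathcal F_u$, the variable $Y_i$ is $V_{[u+1,u+m]}$ plus an independent term. So
$$\mathbb P\{0\le Y_i\le\delta\sqrt m\mid\mathcal F_u\}\le\omega(\delta).$$
On $\{d_i>y\sqrt m\}$, Doob's inequality also gives $\mathbb P\{Y_i\ge0\mid\mathcal F_u\}\le Cy^{-4}$. Split $d_i/\sqrt m$ into the ranges $(-\infty,1]$ and $(2^{j-1},2^j]$, $j\ge1$. By (9),
$$\sum_i\mathbb P\{0\le Y_i\le\delta\sqrt m\}\le C(\mathbb E[N]+1)\sum_{j\ge0}4^j\min\{\omega(\delta),16^{-j}\}.$$

Fix $\delta$ so that the right side is at most $(\mathbb E[N]+1)/4$. The mean number of $i\ge2$ with $Y_i>\delta\sqrt m$ is then at least $\frac34(\mathbb E[N]-2)$. Each period lies in at most two of the windows $[u+1,im]$, which proves (a). ∎

### D. Proof of Lemma 4

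The rounds are i.i.d. and have bounded length. So (a) holds almost surely by the strong law. Moreover, $\max_{t\le n}|W_t|$ is at most the total demand and deliveries of the first $n$ rounds. This is a sum of i.i.d. square-integrable terms, which gives convergence in $L^2$.

A round maps the inventory $j$ to $\max\{j-Z,U\}$. Here $Z=W_\nu$, and $U\le q_{[1,\nu]}$ is the final inventory from an empty start. Extend the rounds to a two-sided i.i.d. sequence and number the past rounds backward. As in Loynes (1962),
$$\hat J=\sup_{k\ge1}\big(U_k-Z_{[1,k-1]}\big) \tag{10}$$
is finite and is a stationary initial inventory. The system started empty agrees with the stationary system after the first stockout of the latter.

Let $G$ be the stationary sum of $g_t$ over a round. It is integrable, since $g_t\le D_tD_{[t,t+L]}$. Let $T_n$ be the end of round $n$. By (4) and the ergodic theorem, almost surely
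$$\frac1n\int_0^{M_{T_n}}\lambda(x)\,dx\to\mathbb E[G],\qquad \frac{M_{T_n}}n\to\mathbb E[Z].$$
The second limit shows that the stationary mean loss per round is $\mathbb E[Z]>0$. In particular $\mathbb E[G]>0$.

By monotonicity, $a^{-1}\int_0^a\lambda\to\mathbb E[G]/\mathbb E[Z]$ almost surely. By Lemma 2 this also holds in mean. Thus $\kappa(q)=\mathbb E[G]/\mathbb E[Z]$, and (c) follows from $\kappa(q)\ge\kappa$.

The expression in (b) tends to zero almost surely. It is at most $n^{-1}\sum_{t\le n}D_t(D_{[t,t+L]}+\kappa(q))$, which is bounded in $L^2$. This proves (b). ∎

### E. Proof of Lemma 5

Let $\Delta$ be the left side, $W^*=\max_{t\le\nu}|W_t|$ and $a=\|W^*\|_2$. We have
$$\Delta\ge-\kappa\,\mathbb E[(W^*-y)^+]\ge-\kappa\min\{a,a^2/y\}.$$
It therefore suffices to prove $\Delta\ge-\eta a$ when $y\le\kappa a/\eta$ and $a$ exceeds a threshold that does not depend on the round. Below, $C$ may depend on $\eta$, but not on the round or on $K$.

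Fix a large $K$ and a sweep $q^0$ with $\kappa(q^0)\le\kappa+K^{-2}$ and drift $\rho$. Let $n=\lceil Ka/\rho\rceil$. Form a new round: add $y$ to the first delivery, run the given round, and then run $q^0$ for $n$ periods.

In the notation of Appendix D, the new round has $Z=W_\nu-y+W^0_n$ and
$$U\le(y+2W^*-Ka)^++|W_n^0-Ka|+(M_n^0-W_n^0).$$
By Lemma 4(a), for large $a$,
$$\|Z-Ka\|_2\le Ca,\qquad \|U\|_2\le Ca,\qquad \mathbb E[U]\le Ca/K .$$
For large $K$ the new round thus defines a sweep. By (10), with empty sums allowed,
$$\hat J\le U_1+\sup_k\sum_{i=2}^k\Big(U_i-\frac{Ka}2\Big)+\sup_k\sum_{i=1}^k\Big(\frac{Ka}2-Z_i\Big).$$
Kingman's inequality gives $\mathbb E[\hat J]\le Ca/K$.

We evaluate the stationary sum of $g_t-\kappa\ell_t$ over the new round, applying (4) to each of its two parts. Identity (4) assumes that a part's own plan continues for $L$ further periods. For the first part, a different continuation changes the sum by at most $D_{[\nu-L+1,\nu]}D_{[\nu+1,\nu+L]}$. This has mean at most $L^2\mu^2$, because $\{\nu=j\}$ depends only on $R_1,\dots,R_{j-L}$. The same bound holds for the second part.

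Up to this error, the first part contributes
$$\mathbb E\int_{y+\hat J}^\infty(\lambda(x)-\kappa)\mathbf 1\{x\le M_\nu\}\,dx\le\Delta+\kappa\,\mathbb E[\hat J].$$
By Lemma 4(b), the second part contributes at most $K^{-2}\mathbb E[M_n^0]+o(a)=a/K+o(a)$, whatever its initial stock. The $o(a)$ term depends only on $q^0$ and $n$.

Lemma 4(c), applied to the new sweep, gives $0\le\Delta+Ca/K+o(a)+2L^2\mu^2$. Choose $K$ with $C/K\le\eta/2$, and then take $a$ large. ∎

### F. Proof of Lemma 6

Let $\bar n=\lceil\xi^2/\varepsilon\rceil+L$. We choose parameters $\Lambda,k,\delta,\eta$ in this order and then let $\xi\to\infty$. Constants may depend on $\varepsilon$ and on parameters already chosen. All estimates are uniform in the plan and in $n$.

*Step 1: bounding the book stock.* Clip $\beta_t$ to $[-\Lambda\xi,\Lambda\xi]$. The new cumulative deliveries are the median of the three non-decreasing sequences $q_{[1,t]}$ and $\hat D_t\pm\Lambda\xi$. They therefore define a plan.

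Let $e^*=\max_{t\le\bar n}|e_t|$. On $\{e^*<\Lambda\xi\}$, clipping preserves the sign of each $W_t$, $t\le\bar n$, and does not increase $|W_t|$. It therefore preserves $\tau$ up to time $\bar n$. It increases neither the inventory before $\tau$ nor, when $\tau\le n$, the loss $\lambda$.

The complementary event has probability at most $C\Lambda^{-4}$ by (7). On it, the sum in (5) is at most $\bar n\xi$ for the original plan and at least $-2\bar ne^*$ for the clipped plan. By (7), Lemma 2 and the Cauchy–Schwarz inequality, this event affects (6) by $O(\Lambda^{-2})$ and (5) by $O(\Lambda^{-2})\xi^3$.

For large $\Lambda$ it is thus enough to prove both inequalities for clipped plans, with error $\varepsilon/2$. These plans satisfy $\|\max_{t\le\bar n}|W_t|\|_4\le C\xi$.

*Step 2: smoothing the inventory.* Let $w=\lfloor\varepsilon\xi^2/k\rfloor$. Some $u\in\{0,w,\dots,(k-1)w\}$ has $\mathbb P\{u<\tau\le u+w\}\le1/k$. Take the first such $u$ and set $s=u+w$.

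Let $\mathcal H=\sigma(V_1,\dots,V_u,R_1,\dots,R_s)$. Write
$$X=-W_s=Y-(V_{[u+1,s]}-\mu_Vw),$$
where $Y$ is $\mathcal H$-measurable. A tilde will refer to the continuation of the plan after time $s$, so that $\tilde W_t=W_{s+t}-W_s$. The continuation does not involve $V_{u+1},\dots,V_s$. For $x>0$ define
$$F_1(x)=\xi^{-3}\sum_{t=1}^{n-s}(\xi-x+\tilde W_t)\mathbf 1\{\tilde M_t<x\},\qquad F_2(x)=(\tilde\lambda(x)-\kappa)\mathbf 1\{x\le\tilde M_{n-s}\},$$
and let $F_1=F_2=0$ for $x\le0$. The left sides of (5) and (6) are $\xi^3\mathbb E[F_1(X);\tau>s]$ and $\mathbb E[F_2(X);\tau>s]$.

Let $X'=Y-\sqrt w\,Z$, where $Z$ is an independent standard normal variable. The variables $F_i(X)$ and $F_i(X')$ are bounded in $L^2$, uniformly in $k$. By Prokhorov (1952), standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation. Hence
$$\big|\mathbb E[F_i(X);\tau>s]-\mathbb E[F_i(X');\tau>u]\big|\le Ck^{-1/2}+o(1).$$
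Choose $k$ with $Ck^{-1/2}+\Gamma/k\le\varepsilon/4$.

*Step 3: proof of (5).* Condition on $\mathcal H$ and on all recorded demands. Then $\tilde W_t$ is a centered random walk with unit variance minus a deterministic sequence. Scale space by $\xi$ and time by $\xi^2$, and interpolate linearly. Call the scaled walk $B^\xi$ and the scaled sequence $b^0$.

Couple $B^\xi$ with a Brownian motion $B$, independently of the conditioning and of $Z$, so that $\sup_{[0,1/\varepsilon]}|B^\xi-B|\to0$ in mean. Put $b=X'/\xi+b^0$ and $H=(n-s)/\xi^2$. By the trapezoid rule, $F_1(X')$ is the integral of $1-b+B^\xi$ up to $H$ or the first crossing of $b$ by $B^\xi$, apart from end terms of mean $O(\xi^{-2})$.

The conditional density of $X'/\xi$ is bounded. So the probability that it separates $\max_{[0,v]}(B^\xi-b^0)$ from $\max_{[0,v]}(B-b^0)$ tends to zero, uniformly in $v$ and $b^0$. The integrands are bounded in $L^2$, so we may replace $B^\xi$ by $B$. Since $b$ and $\{\tau>u\}$ are independent of $B$, definition (1) gives
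$$\mathbb E[F_1(X');\tau>u]\le\Gamma\,\mathbb P\{\tau>u\}+o(1).$$
With $\mathbb P\{\tau>u\}\le\mathbb P\{\tau>s\}+1/k$, this proves (5).

*Step 4: proof of (6).* Let $f$ be $\mathbf 1\{\tau>u\}$ times the normal density with mean $Y$ and variance $w$. It is $\mathcal H$-measurable, with $0\le f\le C/\xi$ and $|f'|\le C/\xi^2$. We have
$$\mathbb E[F_2(X');\tau>u]=\mathbb E\int_0^{\tilde M_{n-s}}f(x)(\tilde\lambda(x)-\kappa)\,dx. \tag{11}$$

Split $(s,n]$ into windows of length $\lceil\delta\xi^2\rceil$, the last possibly shorter. Let $\underline\beta_t$ be the running minimum of $\beta$ within the current window. Cut each window into the maximal intervals on which $\lfloor\underline\beta_t/(\delta\xi)\rfloor$ is constant, and call these *pieces*.

By Step 1, there are at most $K_\delta$ pieces, where $K_\delta$ does not depend on $\xi$. Whether a piece starts in period $t$ is determined by $R_1,\dots,R_{t-L-1}$. Given the history before its start, each piece is therefore a round.

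Within a piece, $\beta$ never falls more than $\delta\xi$ below its value in the first period. So $\tilde M$ increases over a piece by at most $\xi\Delta$, where
$$\Delta=\delta+\xi^{-1}\Big(\max_{t\le\bar n}D_t+\max_{t,t'\le\bar n,\ |t-t'|\le\delta\xi^2}|e_t-e_{t'}|\Big).$$
By (7), $d=\|\Delta\wedge1\|_2$ tends to zero as $\xi\to\infty$ and then $\delta\to0$.

On the range of $x$ that $\tilde M$ traverses during a piece, replace $f(x)$ by its value at the left endpoint. We have $\mathbb P\{\tilde M_{n-s}\ge x\}\le C(\xi/x)^4$. By Lemma 2 and the Cauchy–Schwarz inequality, (11) changes by at most
$$\frac C\xi\int_0^\infty\min\{d,(\xi/x)^2\}\,dx\le C\sqrt d .$$
Choose $\delta$ so that this is eventually below $\varepsilon/8$.

The frozen weights are non-negative and known at the start of their pieces. Apply Lemma 5 conditionally to each piece, with $y$ equal to $\tilde M-\tilde W$ at its start. By Jensen's inequality, the total is at least $-K_\delta(C/\xi)(\eta\xi+C_\eta)$. Choosing $\eta$ small and then $\xi$ large proves (6). ∎

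### G. Proof of Lemma 7

It suffices to treat an arbitrary choice $y=y_\xi\in[0,\xi^{3/4}]$. Before $\tau$, the inventory is $X_t=y+\beta_t-e_t$.

*(a)* By Lemma 4(a) and (7), the following holds with probability tending to one. Throughout hold $i$, $\beta_t=(b_i+\eta)\xi$. During sweep $i<k$, which lasts $O(\xi)$ periods, $\beta_t$ falls linearly to $b_i\xi$, up to a uniform error $o(\xi)$.

Almost surely $B_{v_i}\notin\{b_i,b_i+\eta\}$, and $B$ exceeds a constant level immediately after reaching it. Donsker's theorem therefore gives
$$\xi^{-2}(\tau\wedge t_k)\Rightarrow\theta,\qquad \xi^{-3}\sum_{t<\tau\wedge t_k}X_t\Rightarrow\int_0^\theta(\bar b-B)\,dv .$$
The means converge because $\|\max_{t\le t_k+L}(|\beta_t|+|e_t|)\|_2=O(\xi)$.

The rest of the cycle is negligible. Apply the argument of (3) to the random walk over rounds. It shows that a sweep started from stock $x$ reaches a stockout in mean time $O(1+x)$, at mean holding cost $O(1+x^2)$. So the last sweep costs $O(\xi^2)$.

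The stock in transit at $\tau$ has second moment $O(\xi^2)$. For $\tau\le t_k$ this follows from the bound on $\beta$ and (7). In the last sweep it follows from Wald's identity for the squared deliveries of the rounds. Ordering nothing is itself a sweep, so the holding cost after $\tau$ is also $O(\xi^2)$.

*(b)* Fix a small $\delta>0$. Let $I_i=[\delta,\eta-\delta]$ for $i<k$ and $I_k=[\delta,1/\delta]$. Put $E_i=\{\tau>t_i,\ X_{t_i}/\xi\in I_i\}$. Then $\sum_i\mathbb P(E_i)\to1-\alpha$ as $\xi\to\infty$ and then $\delta\to0$.

On $E_i$, outside an event of vanishing probability, periods $\tau,\dots,\tau+L$ belong to sweep $i$ and lie among its first $O(\xi)$ periods. The deliveries of a round have a finite second moment, so we may also assume $q_{[\tau+1,\tau+L]}\le\xi^{3/4}$ there. The events $E_i$, reduced in this way, are disjoint.

Let $\psi(x)=\mathbb E[\lambda(x)]$ under the sweep $q$. It is bounded by Lemma 2. Lemma 2 also bounds the second moment of the total loss of a cycle, including any phase without orders. Hence the mean loss is at most
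$$\sum_i\mathbb E[\psi(X_{t_i});E_i]+C\Big|1-\sum_i\mathbb P(E_i)\Big|^{1/2}+o(1).$$

It remains to show that $\mathbb E[\psi(X_{t_i})-\kappa(q);E_i]\to0$. In $E_i$, replace $\{\tau>t_i\}$ by $\{\tau>t_i-w\}$, where $w=\lceil\gamma\xi^2\rceil$. By Donsker's theorem, the probability of the difference vanishes as $\xi\to\infty$ and then $\gamma\to0$.

Given $\mathcal F_{t_i-w}$ and all recorded demands, $X_{t_i}$ is a constant minus a sum of $w$ copies of $V$. By Prokhorov's theorem we may take it to be normal with variance $w$. The normal density has supremum and total variation $O(1/\xi)$. By (2), $\int_0^z(\psi-\kappa(q))\,dx=o(\xi)$ uniformly for $z/\xi\in I_i$. Integration by parts completes the proof. ∎

### H. Proof of Proposition 1

*(a)* For $b(v)=x-\rho v$, optional stopping gives $\mathbb E[\theta_b]=x/\rho$ and
$$\mathbb E\int_0^{\theta_b}(b-B)\,dv=\frac{x^2}{2\rho}+\frac{x}{2\rho^2}.$$
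Taking $x=2/3$, $\rho=3/2$ and $H\to\infty$ gives $\Gamma\ge4/27$.

For the upper bound, let $X=b(v)-B_v$. A Brownian bridge is increasing in its endpoint. So $s(x)=\mathbb P\{\theta_b>v\mid X=x\}$ is non-decreasing, and it vanishes for $x\le0$. It follows that $(1-X)s(X)\le s(1)(1-X)\mathbf 1\{X>0\}$. With $u=\sqrt v$,
$$\mathbb E[1-X;\theta_b>v]\le F(u):=\sup_z\big\{\Phi(z)-u\,(z\Phi(z)+\varphi(z))\big\}.$$
The maximizer solves $u=\varphi(z)/\Phi(z)$. So $F'(u)=-(z\Phi(z)+\varphi(z))$ and $dF'=-\Phi(z)\,dz$. Two integrations by parts give
$$\Gamma\le\int_0^\infty2uF(u)\,du=\frac13\int_0^\infty u^3\,dF'(u)=\frac13\int_{\mathbb R}\frac{\varphi^3}{\Phi^2}\,dz .$$

*(b)* Under a constant order, $\lambda(x)$ is the residual life at $x$ of the ladder height renewal process plus an independent copy of $M_L$. The renewal reward theorem gives the formula.

*(c)* For $L=0$ we have $g_t=\ell_t^2/2$. Given $\mathcal F_{t-1}$, $\ell_t=(D_t-y)^+$ for a known $y\ge0$. Let $m$ be the mean residual life function. Then
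$$\frac{\mathbb E[((D-y)^+)^2]}{2\,\mathbb E[(D-y)^+]}=\frac{\int_y^\infty m(z)\,\mathbb P\{D>z\}\,dz}{\int_y^\infty\mathbb P\{D>z\}\,dz},$$
which is smallest at $y=0$. By Appendix D, every sweep has $\kappa(q)\ge\mathbb E[D^2]/(2\mu)$. Part (b) with $r=0$ gives equality. ∎

### I. Proof of Proposition 2

Let $\xi>\mu$ and $n=t+L+1$. Write $\mathbb E_t$ and $\operatorname{Var}_t$ for conditioning on $\mathcal G_t$. Put
$$X_n=J_{n-1}+q_n-D_n=J_n-\ell_n,\qquad z_t=(\mathbb E_t[J_{n-1}]-\xi)^+ ,$$
so that $\mathbb E_t[X_n]=\xi-\mu+z_t$.

*Lost sales.* Since $J_n\ell_n=0$,
$$\operatorname{Var}_t[J_{n-1}]+\sigma_D^2=\operatorname{Var}_t[X_n]\ge\operatorname{Var}_t[J_n]+2\,\mathbb E_t[J_n]\,\mathbb E_t[\ell_n].$$
Let $\zeta_t=\mathbb E_{t+1}[J_n]-\mathbb E_t[J_n]$. Then $\mathbb E\operatorname{Var}_t[J_n]=\mathbb E\operatorname{Var}_{t+1}[J_n]+\mathbb E[\zeta_t^2]$. Telescoping gives
$$\sum_{t<T}\mathbb E\big[\zeta_t^2+2(\xi-\mu+z_t)\,\mathbb E_t[\ell_n]\big]\le\sigma_D^2T+O(1). \tag{12}$$
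So the loss rate is at most $\sigma_D^2/(2(\xi-\mu))$.

*Inventory.* We have $z_{t+1}=(z_t-\mu+\mathbb E_t[\ell_n]+\zeta_t)^+$ and $0\le\mathbb E_t[\ell_n]\le\mu$. Square this recursion, sum over $t$ and use (12). The long-run mean of $z_t$ is then at most $(\sigma_D^2+\mu^2)/(2\mu)$. So the average inventory is at most $\xi+C$.

*Stockouts.* The event $\{J_n=0\}$ belongs to $\mathcal G_n$, and $\mathbb E_n[X_n]\le0$ on it. Let $v_t=\mathbb E\operatorname{Var}_t[J_t]$. The deliveries through period $n$ are $\mathcal G_t$-measurable, and taking positive parts does not increase variance. Hence
$$(\xi-\mu)^2\,\mathbb P\{J_n=0\}\le\mathbb E\operatorname{Var}_t[X_n]-\mathbb E\operatorname{Var}_n[X_n]\le v_t+(L+1)\sigma_D^2-v_n .$$
The frequency of stockouts is thus at most $(L+1)\sigma_D^2/(\xi-\mu)^2$. By Lemma 2 and the restart property, the loss rate is at most $C$ times this bound. Optimizing $\xi$ in the two bounds on the loss rate proves the first claim.

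In the exponential case the mean loss per stockout is $\mu=\kappa_0$, and $\sigma_D=\sigma$. So
$$\mathcal C(P_\xi)\le h\xi+p\mu\sigma^2/(\xi-\mu)^2+O(1).$$
The minimum of the right side is $(27h^2\sigma^2\mu p/4)^{1/3}+O(1)$. Theorem 1(b) and Proposition 1(a) give the second claim. ∎
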